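# Thresholded Krylov Partial Least Squares and Minimax Bounds for the Approximate Envelope Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the convergence rates obtained by Chao and Swanson (2026) for regularized partial least squares (PLS) in a forecasting model with an approximate envelope structure and $\ell_q$-sparse covariances. We propose an estimator that thresholds each matrix–vector product in the PLS recursion. We assume exponential-type tails in every direction, strong mixing, second moments that are stable across subsamples, and a known bound on the number of factors. Our bound on the coefficient error is then never of larger order than theirs and can be smaller by a power of the sample size $T$. In a leading case, the maximum of their two sampling terms is replaced by the geometric mean. Their forecast bound also loses its factor $\sqrt{N/\lambda}$, where $N$ is the number of predictors and $\lambda$ is the factor strength. For $\lambda\ge\ln N$, a Gaussian lower bound shows that our coefficient rate is minimax up to logarithms for every $q\in[0,1)$ and every envelope dimension. This conclusion excludes narrow bands of sparsity levels. In the regression version of the model it also excludes the case where $\lambda<T^{1/3}$ and the approximation error dominates.

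*Keywords:* Envelope model, forecasting, minimax rate, partial least squares, thresholding, weak factors.

*JEL classification:* C13, C38, C53, C55.

# 1 Introduction

Partial least squares regresses a target variable on a few linear combinations of many predictors. The weights lie in the Krylov space spanned by $\sigma,\Sigma\sigma,\Sigma^2\sigma,\dots$, where $\Sigma$ is the covariance matrix of the predictors and $\sigma$ is their covariance with the target. Cook, Helland, and Su (2013) connect this space with envelope models. Cook and Forzani (2019) and Ahn and Bae (2022) study unregularized PLS with many predictors.

Chao and Swanson (2026), henceforth CS, introduce an approximate envelope model that allows for dependent data, weak factors, and correlated idiosyncratic errors. They estimate it by inserting thresholded estimates of $\Sigma$ and $\sigma$ into the PLS formula. Suppose that the rows of $\Sigma$ and the vector $\sigma$ have $\ell_q$ sparsity levels $c$ and $a$, and let $\lambda$ be the order of the leading eigenvalues. Put

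$$\tau=\sqrt{\frac{\ln N}{T}},\qquad r_1=\frac c\lambda\,\tau^{1-q},\qquad r_2=\sqrt{\frac a\lambda}\,\tau^{1-q/2}.$$

Their Theorem 5 bounds the coefficient error by $\lambda^{-1/2}\max\{r_1,r_2,1/\lambda\}$. The forecast bounds in their Theorems 6 and 7 contain this quantity multiplied by $\sqrt N$, and so vanish only if $\lambda\gg N^{1/3}$.

This paper makes three contributions. The upper bounds need conditions on tails, on stability over time, and on the number of factors that go beyond those of CS. These are listed in Remark 2.1.

First, we replace $\max\{r_1,r_2\}$ by an explicit quantity $\epsilon\le r_1$. The gain comes from combining two estimates of a product $\Sigma x$. The thresholded matrix gives an estimate that is accurate in $\ell_1$ norm, while the raw sample matrix gives one that is accurate in $\ell_\infty$ norm. Thresholding their difference gives both kinds of accuracy at once.

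Second, we remove the factor $\sqrt{N/\lambda}$ from the forecast bounds. When no irrelevant factor is weak, we remove the full factor $\sqrt N$.

Third, we prove a lower bound that matches the coefficient rate up to logarithms, outside the exceptional ranges given in Section 4.

Existing optimality results concern different problems. Cai and Zhou (2012) show that thresholding is rate optimal for estimating a sparse covariance matrix in spectral norm. Our results show that the same rate need not be optimal for $\beta$. Birnbaum, Johnstone, Nadler, and Paul (2013), Cai, Ma, and Wu (2013), and Vu and Lei (2013) obtain minimax rates when the leading eigenvectors are sparse. Sparse weights or loadings are also the basis of Chun and Keleş (2010), Zhu and Su (2020), and Uematsu and Yamagata (2023), while Giglio, Xiu, and Zhang (2023) screen for a subset of predictors on which the factors are strong. In the CS model the loadings need not be sparse, because the idiosyncratic covariances can cancel most entries of the common component. Our lower bound shows that this makes the problem strictly harder than sparse principal components. Castelli, Gannaz, and Marteau (2024) give nonasymptotic bounds for ridge-regularized PLS. To our knowledge, the rate $\epsilon$ has not appeared before.

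Several of our tools are borrowed. Thresholding inside a matrix iteration is used by Ma (2013). Forecasting from an oversized set of estimated directions is analyzed by Fan and Liao (2022) and by Bing, Bunea, Strimas-Mackey, and Wegkamp (2021). Lemma A-2 uses the maximal volume principle of Goreinov and Tyrtyshnikov (2001). The lower bound combines random sparsification (Achlioptas and McSherry (2007)) with moment matching (Cai and Low (2011)). It is related in spirit to the null estimation problem of Kotekal and Gao (2024).

Section 2 states the model. Section 3 gives the estimator and its rates, Section 4 gives the lower bound, and Section 5 concludes. Proofs are in Appendices A and B. Throughout, $N,T\to\infty$ and $\ell=\ln N$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\|z\|_q^q=\sum_i|z_i|^q$, with $0^0=0$. Absolute values of arrays, and inequalities between arrays, are entrywise. The letter $C$ denotes constants, $\lesssim$ means inequality up to a constant, and $\iota_i$ is the $i$th coordinate vector. The abbreviation w.p.a.1 means "with probability approaching one."

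# 2 The Approximate Envelope Model

Let $X_t=\mu_X+W_t+u_t\in\mathbb R^N$, and let $h$ be a fixed horizon. We treat both the many-predictor regression and the diffusion index equation:

$$y_{t+h}=\alpha+(X_t-\mu_X)'\beta+\varepsilon_{t+h},\tag{R}$$
$$y_{t+h}=\alpha+W_t'\beta+\varepsilon_{t+h}.\tag{D}$$

Here $W_t$, $u_t$, and $\varepsilon_{t+h}$ have mean zero and are mutually uncorrelated. Put $\xi_t=((X_t-\mu_X)',\,y_{t+h}-\alpha)'$. Let $\Omega$ be the average of $\mathbb E\xi_t\xi_t'$ over $t\le T-h$, with blocks $\Sigma$ and $\sigma$. Define $\|z\|_*^2=z'(\Omega+I)z$, padding vectors in $\mathbb R^N$ with a zero.

**Assumption 2-1:** We have $\lambda\to\infty$ and $\sup_t\|\mathbb Eu_tu_t'\|\le C$. The average covariance of $W_t$ is within $C$, in spectral norm, of a positive semi-definite matrix $A$ with $\operatorname{rank}A\le K$ and $\|A\|\le C\lambda$, where $K$ is fixed. Moreover, $\beta=L_1\phi/\sqrt\lambda$ with $1/C\le|\phi_j|\le C$. The $\kappa$ columns of $L_1$ are orthonormal eigenvectors of $A$ whose eigenvalues are at least $\lambda/C$ and at least $\lambda/C$ apart.

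**Assumption 2-2:** The diagonal entries of $\Omega$ are bounded. For a fixed $q\in[0,1)$, we have $\|\sigma\|_q^q\le a$ and $\|\Sigma_i\|_q^q\le c$ for every column $\Sigma_i$ of $\Sigma$.

**Assumption 2-3:** (a) For some $\gamma_1\in(0,4]$ and all $z$, $t$, and $w>0$,
$$P(|z'\xi_t|>w\|z\|_*)\le\exp\{1-(w/C)^{\gamma_1}\}.$$

(b) The strong mixing coefficients of $\{\xi_t\}$ satisfy $\alpha_m\le C\exp(-m^{\gamma_2}/C)$. With $1/\gamma_*=2/\gamma_1+1/\gamma_2>1$, we have $\ell^{2/\gamma_*-1}=o(T)$.

(c) Cut the training period into $2K+4$ consecutive stretches of equal length, up to rounding. Call the odd-numbered stretches folds $0,\dots,K+1$. The average $\Omega_j$ of $\mathbb E\xi_t\xi_t'$ over fold $j$ satisfies $|z'(\Omega_j-\Omega)x|\le CT^{-1/2}\|z\|_*\|x\|_*$ for all $z,x$.

The envelope is $\mathcal E=\operatorname{span}(L_1)$. The assumptions give $\|\Sigma-A\|\lesssim1$ and $\|\sigma-A\beta\|\lesssim\lambda^{-1/2}$. They also force $\lambda\lesssim\min\{a,c,N\}$, so we take $a,c\ge\lambda$ without loss of generality.

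**Remark 2.1:** (a) Assumptions 2-1, 2-2, and 2-3(b) follow from the conditions of CS. Their diffusion index model is (D) with $W_t=\Gamma(F_t-\mu_F)$.

(b) Assumption 2-3(a) holds in the factor model of their Theorem 7, when $\gamma_1\le4$. In their general model it is stronger than their Assumptions 4-4(b) and 6-4.

(c) Assumption 2-3(c) is an addition. It holds under covariance stationarity. Proposition 1 dispenses with it for absolutely regular data, at a logarithmic cost. We also treat the upper bound $K$ as known.

# 3 Thresholded Krylov PLS Estimators

Let $\mathcal T_\eta$ be a generalized thresholding rule of Rothman, Levina, and Zhu (2009), applied entrywise. We use only that $\mathcal T_\eta(z)=0$ for $|z|\le\eta$ and that $|\mathcal T_\eta(z)-z|\le\eta$. Let $\hat\Sigma_j$ and $\hat\sigma_j$ be the sample covariances on fold $j$. Set $\eta=B\tau$, where $B$ is a sufficiently large constant.

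1. Put $\tilde\Sigma=\mathcal T_\eta(\hat\Sigma_0)$ and $\hat v_1=\mathcal T_\eta(\hat\sigma_0)$.
2. For $k=1,\dots,K$, put $\eta_k=\eta\,(\hat v_k'\hat\Sigma_k\hat v_k+\|\hat v_k\|^2)^{1/2}$ and
$$\hat v_{k+1}=\tilde\Sigma\hat v_k+\mathcal T_{\eta_k}\big((\hat\Sigma_k-\tilde\Sigma)\hat v_k\big).$$
3. Let $\mathcal V$ be the span of $\hat v_1,\dots,\hat v_{K+1}$ and of the $K$ eigenvectors of $\tilde\Sigma$ with the largest absolute eigenvalues. Let $V$ be an orthonormal basis of $\mathcal V$. Put $S=V'\hat\Sigma_{K+1}V$ and $s=V'\hat\sigma_{K+1}$.
4. With $\hat G=(s,Ss,\dots,S^{\kappa-1}s)$ and $Q=S+I$, define
$$\hat\beta=V\hat G(\hat G'S\hat G)^+\hat G's,\qquad \hat y_{T+h}=\bar y+(X_T-\bar X)'V(Q^{-1}+Q^{-2})s,$$
where $\bar y$ and $\bar X$ are the means on fold $K+1$.

Thus $\hat\beta$ is ordinary PLS on the reduced predictors $V'X_t$, and the forecast is a twice-iterated ridge regression on them. Neither uses $q$, $a$, $c$, or $\lambda$. The forecast does not use $\kappa$.

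To state the rate, put
$$\bar a=\frac a\lambda,\quad \bar c=\frac c\lambda,\quad g=\frac{c^{1/(2-q)}}\lambda,\quad \rho=\min\{r_1,g\},\quad H_*=\bar c^{\,1/(2-2q)}.$$
Let $H_1=\bar a^{1/(2-q)}$ if $g>1/\ell$, and $H_1=\min\{\bar a^{1/(2-q)},H_*\}$ if $g\le1/\ell$. Define
$$H_{k+1}=\max\big\{H_k,\ gH_k,\ (\bar cH_k^q)^{1/(2-q)}\big\},\qquad \Psi(H)=\rho\tau H+\bar c\,\tau^{2-q}H^q.$$
The number $H_k$ measures how widely the $k$th Krylov vector can be spread over the predictors. The number $\Psi(H)$ is the squared error of one multiplication by $\Sigma/\lambda$ at spread $H$. With $\Psi_k=\Psi(H_k)$ and $\Psi_0=0$, set
$$\epsilon^2=\min\Big\{r_1^2,\ \frac{N\tau^2}\lambda,\ \Psi_\kappa,\ r_2^2+\Psi_{\kappa-1}\Big\},\qquad\bar\epsilon=\epsilon+\frac1\lambda.\tag{1}$$

**Theorem 1:** Suppose that Assumptions 2-1, 2-2, and 2-3 hold and that $\epsilon\to0$. Then, under either (R) or (D),
$$\|\hat\beta-\beta\|=O_p\big(\bar\epsilon/\sqrt\lambda\big).$$

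**Theorem 2:** Suppose that the conditions of Theorem 1 hold. Let $\chi=0$ if $\operatorname{rank}A=\kappa$, or if every nonzero eigenvalue of $A$ is of larger order than $1+r_1\lambda$. Otherwise let $\chi=\min\{1,r_1\}^{1/2}$.

(a) Under (R),
$$\hat y_{T+h}-\alpha-(X_T-\mu_X)'\beta=O_p\big(T^{-1/2}+\bar\epsilon\lambda^{-1/2}+\bar\epsilon\chi\big).$$

(b) Under (D),
$$\hat y_{T+h}-\alpha-W_T'\beta=O_p\big(T^{-1/2}+\lambda^{-1/2}+\bar\epsilon\chi\big).$$

**Remark 3.1:** (a) Since $\epsilon\le r_1$, the condition $\epsilon\to0$ is weaker than Assumption 6-3 of CS, which requires both $r_1\to0$ and $r_2\to0$. In the factor model of their Theorem 7, that assumption gives $\chi=0$. Part (b) then gives the rate $T^{-1/2}+\lambda^{-1/2}$, with no requirement that $\lambda\gg N^{1/3}$.

(b) Let $q=0$ and $a\le c\le\min\{N,T/\ell\}$. Then $\rho=r_1\ge r_2$ and $\Psi_1\asymp r_1r_2$. Hence
$$\epsilon\asymp r_2\quad\text{if }\kappa=1,\qquad\qquad\epsilon\asymp\min\big\{\sqrt{r_1r_2},\ \tau\sqrt{N/\lambda}\big\}\quad\text{if }\kappa=2.$$
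For example, take $\kappa=K=2$, $N=T$, $\lambda=T^{1/2}$, and $a=c=T^{3/4}$. Ignoring logarithms, the bounds compare as follows.

| Error | CS | This paper |
|---|---|---|
| Coefficient | $T^{-1/2}$ | $T^{-9/16}$ |
| Forecast under (R) | does not vanish | $T^{-1/2}$ |
| Forecast under (D) | does not vanish | $T^{-1/4}$ |

Second moments that are not stable across folds can be handled by drawing the folds at random.

**Proposition 1:** Drop Assumption 2-3(c), and suppose that the bound in Assumption 2-3(b) holds for the absolute regularity coefficients. Let $m=\lceil(C'\ln T)^{1/\gamma_2}\rceil$ with $C'$ large, and suppose that $\ell^{2/\gamma_*-1}=o(T/m)$. Cut the training period into blocks of length $m$, and give them independent uniform labels in $\{-1,0,\dots,K+1\}$. Let fold $j$ consist of the blocks labeled $j$ whose predecessor is labeled $-1$, omitting the last two blocks. Then Theorems 1 and 2 hold with both $\tau$ and $T^{-1/2}$ replaced throughout by $\sqrt{m\ell/T}$.

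# 4 Lower Bounds

Let $\mathcal P_R$ and $\mathcal P_D$ be the classes of models of the forms (R) and (D) with the following properties. The $\xi_t$ are i.i.d. Gaussian and $\Sigma\succeq I$. Assumption 2-1 holds with $\operatorname{rank}A=\kappa$. Assumption 2-2 holds with sparsity levels $Ca$ and $C\ell^7c$. Here $C$ is a sufficiently large constant depending only on $q$ and $\kappa$.

**Theorem 3:** Fix $q\in[0,1)$ and $\kappa\ge1$. Suppose that $\tau\le1$ and $\ell\le\lambda\le\min\{a,c,N\}$. There is a constant $c_*>0$ such that, for all large $N$ and $T$,
$$\inf_{\hat b}\ \sup_{P\in\mathcal P}\ P\Big(\|\hat b-\beta\|\ge\frac{c_*}{\ell}\,\frac{\min\{1,\bar\epsilon\}}{\sqrt\lambda}\Big)\ge\frac17,$$
where the infimum is over all estimators based on $T$ observations. This holds

(a) for $\mathcal P=\mathcal P_D$;

(b) for $\mathcal P=\mathcal P_R$, provided that $\epsilon\ge\ell/\lambda$ or $\lambda^3\ge T$.

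**Remark 4.1:** (a) To compare with Theorem 1 on the same class, apply Theorem 3 with $a/C$ and $c/(C\ell^7)$ in place of $a$ and $c$. This is possible if $a\ge C\lambda$ and $c\ge C\ell^7\lambda$. It changes (1) by at most a power of $\ell$, unless $g\in[1/\ell,\ell^7]$. Outside these bands, $\bar\epsilon/\sqrt\lambda$ is therefore the minimax rate under (D), up to logarithms. The same holds under (R) if $\lambda\ge T^{1/3}$, or if $\epsilon$ exceeds $1/\lambda$ by a suitable power of $\ell$. We do not claim that the term $1/\lambda$ is necessary under (R) in the remaining case.

(b) In the example of Remark 3.1(b), the sparse principal components rate for $c$-sparse loadings would correspond to a coefficient error of $T^{-5/8}$. Theorem 3 shows that this is unattainable and that $9/16$ is the correct exponent.

(c) Consider a forecast $\hat\alpha+X_T'\hat b$ under (R), with $(\hat\alpha,\hat b)$ computed from the training sample. In $\mathcal P_R$, its conditional root mean squared error is at least $\|\hat b-\beta\|$, because $\Sigma\succeq I$. Under the conditions in (a), the term $\bar\epsilon\lambda^{-1/2}$ of Theorem 2(a) is thus sharp up to logarithms among such forecasts. We do not claim that the term $\bar\epsilon\chi$ is sharp.

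# 5 Conclusion

Thresholding the products in the PLS recursion improves the rates of CS for both coefficients and forecasts, under the conditions of Section 2. The coefficient rate is minimax up to logarithms, apart from the exceptions in Remark 4.1(a). Unlike the CS bound, it depends on the envelope dimension. The exact logarithmic factors, the exceptional ranges, and finite sample performance are left open.

# Appendix A: Proofs of the Upper Bounds

We use the following form of Bernstein's inequality (Tropp (2012)). Let $Y_i$ be independent, centered, symmetric matrices of dimension at most $N+1$, with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\|\sum Y_i\|\lesssim\sqrt{v\ell}+R\ell$ with probability at least $1-N^{-10}$.

**Lemma A-1:** Let $\hat\Omega_j$ and $\bar\xi_j$ be the sample covariance and mean of $\xi_t$ on fold $j$. Let $z,x$ be functions of the earlier folds with $\|z\|_*,\|x\|_*\le1$.

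(a) With probability at least $1-N^{-4}$, $|z'(\hat\Omega_j-\Omega)x|\le C\tau$.

(b) Both $z'(\hat\Omega_j-\Omega)x$ and $z'\bar\xi_j$ are $O_p(T^{-1/2})$.

(c) If $x$ is a function of all the folds with $\|x\|_*\le1$, then $x'(X_T-\mu_X)=O_p(1)$.

**Proof:** First let $z,x$ be nonrandom. The variables $z'\xi_t\xi_t'x$ have tails of exponent $\gamma_1/2$. For a centered sum $S_n$ of $n\ge4$ such variables, mixing as in Assumption 2-3(b), Theorem 1 of Merlevède, Peligrad, and Rio (2011) gives
$$P(|S_n|>w)\le n\exp(-w^{\gamma_*}/C)+2\exp(-w^2/(Cn)),\qquad w\ge2.$$
Integrating, and using $n\asymp T$ and the growth condition,
$$\|S_n\|_{L^p}\lesssim\sqrt{np}+(p+\ln n)^{1/\gamma_*}\lesssim\sqrt{np},\qquad 2\le p\le40\ell.$$
The same bound holds for sums of $z'\xi_t$. With Assumption 2-3(c), we obtain $\|z'(\hat\Omega_j-\Omega)x\|_{L^p}\lesssim\sqrt{p/T}$ for $2\le p\le20\ell$.

Now let $z,x$ be random, and let $p\le10\ell$ be even. Expand $[z'(\hat\Omega_j-\Omega)x]^p$ in a basis that is orthonormal for $\|\cdot\|_*$. There are $(N+1)^{2p}$ terms. Each is the product of a function $Y_1$ of earlier folds, with $|Y_1|\le1$, and a function $Y_2$ of fold $j$, with $\|Y_2\|_{L^2}\le(C\sqrt{p/T})^p$. The covariance inequality for mixing variables gives $|\operatorname{cov}(Y_1,Y_2)|\le6\alpha_m^{1/2}\|Y_2\|_{L^2}$, where the gap $m$ is of order $T$. Since $\gamma_1\le4$, we have $\ell^2=o(T^{\gamma_2})$, and so $(N+1)^{2p}\alpha_m^{1/2}\to0$. The $p$th moment is therefore within $(C\sqrt{p/T})^p$ of its value under independence, which is itself at most $(C\sqrt{p/T})^p$.

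Markov's inequality with $p\in[4\ell,4\ell+2]$ gives (a). The same argument with $p=2$ gives (b) and (c). ∎

Put $\mu=\tau/\sqrt\lambda$ and $\Phi(z)^2=\sum_i\min\{z_i^2,\mu^2\}$. The function $\Phi$ is subadditive and increasing in $|z|$, and
$$\Phi(z)^2\le\min\{\|z\|^2,\ N\mu^2,\ \mu\|z\|_1,\ \mu^{2-q}\|z\|_q^q\}.$$
Say that $x$ has *spread* $H$ if $\|x\|_1\lesssim\sqrt\lambda H$. Let $D$ be the matrix with entries $\min\{|\Sigma_{ij}|,\tau\}/\lambda$. Call the case where $g\le1/\ell$ and $H_1=H_*$ the *capped case*. In that case $H_k=H_*$ for every $k$. In every other case $H_1=\bar a^{1/(2-q)}$.

**Lemma A-2:** Let $x$ have spread $H$ and $\|x\|\lesssim1$.

(a) $\|D\|\lesssim\min\{r_1,1+g\}$ and $\Phi(D|x|)^2\lesssim r_1\tau H$.

(b) $\Phi(|\Sigma||x|/\lambda)^2\lesssim g\tau H+\bar c\tau^{2-q}H^q$. Hence $\Phi(D|x|)^2\lesssim\Psi(H)$.

(c) The vector $|\Sigma||x|/\lambda$ has spread $gH+(\bar cH^q)^{1/(2-q)}$.

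(d) Every unit vector in $\mathcal E$ is within $C/\lambda$ of a vector of spread $H_\kappa$.

**Proof:** Let $E=\Sigma-A$ and $p=(2-2q)/(2-q)$. By Hölder's inequality,
$$\|z\|_1\le(\|z\|_q^q)^{1/(2-q)}\|z\|^p.\tag{2}$$
In particular, $\|z\|_1\lesssim g\lambda$ whenever $\|z\|_q^q\lesssim c$ and $\|z\|\lesssim1$.

(a) The row and column sums of $D$ are at most $c\tau^{1-q}/\lambda=r_1$. This gives $\|D\|\le r_1$ and $\Phi(D|x|)^2\le\mu r_1\|x\|_1\lesssim r_1\tau H$. Next, split $|\Sigma|$ into two parts. The entries with $|\Sigma_{ij}|\le2|A_{ij}|$ form a matrix of Frobenius norm $\lesssim\lambda$. The other entries are at most $2|E_{ij}|$, so by (2) they form a symmetric matrix with row sums $\lesssim g\lambda$. Thus $\|D\|\lesssim1+g$.

(b) Choose $\operatorname{rank}A$ columns $A_{i_k}$ of $A$ that span the largest volume. By Cramer's rule, each column satisfies $A_i=\sum_kw_{ik}A_{i_k}$ with $|w_{ik}|\le1$. Put
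$$R_i=\Sigma_i-\sum_kw_{ik}\Sigma_{i_k}=E_i-\sum_kw_{ik}E_{i_k}.$$
The first expression gives $\|R_i\|_q^q\lesssim c$, and the second gives $\|R_i\|\lesssim1$. So $\|R_i\|_1\lesssim g\lambda$. Now
$$|\Sigma||x|\le\|x\|_1\sum_k|\Sigma_{i_k}|+\sum_i|x_i||R_i|.$$
After division by $\lambda$, the first vector has $\Phi^2\lesssim\mu^{2-q}(\|x\|_1/\lambda)^qc\lesssim\bar c\tau^{2-q}H^q$. The second has $\Phi^2\lesssim\mu g\|x\|_1\lesssim g\tau H$. The last claim follows from (a) and $D\le|\Sigma|/\lambda$.

(c) By (2), $\|\Sigma_i\|_1\lesssim g\lambda(1+\|A_i\|^p)$. Also $\sum_i|x_i|\|A_i\|\le\|x\|\|A\|_F\lesssim\lambda$. Hölder's inequality then gives
$$\big\||\Sigma||x|\big\|_1/\lambda\lesssim g\|x\|_1+g\lambda^p\|x\|_1^{1-p}.$$
This is the claim, because $1-p=q/(2-q)$ and $g\lambda^{p/2}=\bar c^{1/(2-q)}$.

(d) Put $x_k=(A/\lambda)^k\sqrt\lambda\beta$. By Assumption 2-1 and the Vandermonde determinant, both $x_1,\dots,x_\kappa$ and $x_2,\dots,x_{\kappa+1}$ are bases of $\mathcal E$ with singular values of order one.

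Outside the capped case, (2) shows that $\sigma/\sqrt\lambda$ has spread $H_1$. By (c), the vector $(\Sigma/\lambda)^{k-1}\sigma/\sqrt\lambda$ has spread $H_k$. It is within $C/\lambda$ of $x_k$, which proves the claim.

In the capped case, let $\lambda_0$ be half the smallest eigenvalue of $A$ on $\mathcal E$. At most $K$ eigenvalues of $\Sigma$ exceed $\lambda_0$. For a corresponding unit eigenvector $x$, part (c) shows that $H=\|x\|_1/\sqrt\lambda$ satisfies $H\lesssim gH+(\bar cH^q)^{1/(2-q)}$. Since $g\to0$, this forces $H\lesssim H_*$. Each column of $L_1$ is an eigenvector of $A$, so its distance from the span of these vectors is at most $\|E\|/\lambda_0\lesssim1/\lambda$. ∎

**Lemma A-3:** Under the conditions of Theorem 1, w.p.a.1,
$$\operatorname{dist}(Ax,\mathcal V)\lesssim(1+r_1\lambda)\|x\|\quad\text{for all }x,\tag{3}$$
$$\operatorname{dist}(x,\mathcal V)\lesssim\bar\epsilon\|x\|\quad\text{for all }x\in\mathcal E.\tag{4}$$

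**Proof:** If $|\hat z-z|\le w/2$, then $|\mathcal T_w(\hat z)-z|\le3\min\{|z|,w\}$. To see this, treat $|z|\le w/2$ and $|z|>w/2$ separately. Lemma A-1(a) and a union bound therefore give, w.p.a.1,
$$|\tilde\Sigma-\Sigma|\lesssim\lambda D,\qquad|\hat v_1-\sigma|\lesssim\min\{|\sigma|,\tau\}.$$
They also give $\eta_k\asymp\eta\|\hat v_k\|_*$ and $\|(\hat\Sigma_k-\Sigma)\hat v_k\|_\infty\le\eta_k/2$. Put $\hat x_k=\hat v_k/\lambda^{k-1/2}$. Applying the scalar inequality to the entries of $(\Sigma-\tilde\Sigma)\hat v_k$ yields
$$|\hat x_{k+1}-\Sigma\hat x_k/\lambda|\lesssim\min\{D|\hat x_k|,\ \mu\|\hat x_k\|\}.\tag{5}$$
We work on this event.

Since $\operatorname{rank}A\le K$, the $(K+1)$th singular value of $\tilde\Sigma$ is at most $\|\tilde\Sigma-A\|\lesssim1+r_1\lambda$. This proves (3).

For (4), let $d_k=\|\hat x_k-x_k\|$ and $e_k=\|\hat x_{k+1}-\Sigma\hat x_k/\lambda\|$. Then $d_1\lesssim\Phi(\sigma/\sqrt\lambda)+1/\lambda\lesssim1$. Whenever $d_k\lesssim1$, we have
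$$e_k\lesssim\Phi(D|\hat x_k|),\qquad d_{k+1}\lesssim d_k+e_k+1/\lambda.$$

We claim that if $\Psi_{\kappa-1}\le1$, then
$$\max_{k\le\kappa}d_k^2\lesssim d_1^2+\Psi_{\kappa-1}+\lambda^{-2}.\tag{6}$$
Outside the capped case, $|\hat x_1|\lesssim|\sigma|/\sqrt\lambda$, and (5) gives $|\hat x_{k+1}|\lesssim|\Sigma||\hat x_k|/\lambda$. By induction and Lemma A-2(b) and (c), $\hat x_k$ has spread $H_k$ and $e_k^2\lesssim\Psi_k$ for $k<\kappa$. In the capped case, Lemma A-2(d) writes $\hat x_k$ as a vector of spread $H_*$ plus a remainder of norm $\lesssim d_k+1/\lambda$. Since $\|D\|\lesssim1$, we get $e_k\lesssim\Psi(H_*)^{1/2}+d_k+1/\lambda$. Both cases give (6).

It remains to prove (4) with $\epsilon^2$ replaced by each term in (1), assuming that this term is at most one.

*The term $r_1^2$.* Every unit vector in $\mathcal E$ equals $Ax$ with $\|x\|\lesssim1/\lambda$. Apply (3).

*The term $N\tau^2/\lambda$.* Use $\Phi^2\le N\mu^2$ in each step of the recursion for $d_k$.

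*The term $r_2^2+\Psi_{\kappa-1}$.* We have $\Phi(\sigma/\sqrt\lambda)^2\le\mu^{2-q}a\lambda^{-q/2}=r_2^2$. Apply (6).

*The term $\Psi_\kappa$.* By Lemma A-2(d), $\sigma/\sqrt\lambda$ is within $C/\lambda$ of a vector of spread $H_\kappa$. It is also within $C/\lambda$ of $\Sigma x/\lambda$, where $x$ approximates $\sqrt\lambda\beta$ and has spread $H_\kappa$. Hence
$$d_1^2\lesssim\min\{\tau H_\kappa,\ g\tau H_\kappa+\bar c\tau^{2-q}H_\kappa^q\}+\lambda^{-2}.$$
If $r_1\ge\min\{g,1\}$, then $\rho=g$ or $\rho\ge1$. So $d_1^2\lesssim\Psi_\kappa+\lambda^{-2}$, and (6) applies.

Otherwise $\rho=r_1<1$. Decomposing $\hat x_k$ by Lemma A-2(d) and using Lemma A-2(a), we get
$$e_k\lesssim\sqrt{r_1\tau H_\kappa}+r_1(d_k+1/\lambda).$$
By induction, $d_k\lesssim\min\{1,\sqrt{\tau H_\kappa}\}+1/\lambda$ for $k\le\kappa$. Therefore $e_k+r_1d_k\lesssim\Psi_\kappa^{1/2}+1/\lambda$. Now $x_{k+1}$ is within $e_k+C/\lambda$ of $\hat x_{k+1}-A(\hat x_k-x_k)/\lambda$. By (3),
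$$\operatorname{dist}(x_{k+1},\mathcal V)\lesssim e_k+r_1d_k+1/\lambda\lesssim\Psi_\kappa^{1/2}+1/\lambda.$$
Since $x_2,\dots,x_{\kappa+1}$ is a well-conditioned basis of $\mathcal E$, (4) follows. ∎

**Proof of Theorem 1:** Each term in (1) is at least a constant times $\tau^2$, so $T^{-1/2}\lesssim\epsilon$. Put $\tilde S=VSV'/\lambda$ and $\tilde s=Vs/\sqrt\lambda$. The dimension of $\mathcal V$ is bounded, so Lemma A-1(b) and (4) give
$$\|\tilde S\|=O_p(1),\qquad\|\tilde s-x_1\|=O_p(\bar\epsilon),\qquad\|(\tilde S-A/\lambda)L_1\|=O_p(\bar\epsilon).$$
Let $\tilde G=(\tilde s,\dots,\tilde S^{\kappa-1}\tilde s)$ and $G=(x_1,\dots,x_\kappa)$. By induction, $\tilde G=G+O_p(\bar\epsilon)$ and $\tilde S\tilde G=AG/\lambda+O_p(\bar\epsilon)$. The matrix $G'AG/\lambda$ has eigenvalues of order one. Hence, w.p.a.1,
$$\sqrt\lambda\hat\beta=\tilde G(\tilde G'\tilde S\tilde G)^{-1}\tilde G'\tilde s=G(G'AG/\lambda)^{-1}G'x_1+O_p(\bar\epsilon).$$
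The leading term equals $\sqrt\lambda\beta$, because $\beta\in\operatorname{span}G$ and $x_1=(A/\lambda)\sqrt\lambda\beta$. ∎

**Proof of Theorem 2:** *Approximation.* Let $\mathcal U$ be the span of $\mathcal E$ and of the eigenvectors of $A$ with eigenvalues above $C'(1+r_1\lambda)$. For large $C'$, (3) and (4) show that every unit vector of $\mathcal U$ is within $1/2$ of $\mathcal V$. Writing $P_{\mathcal U}$ and $P_{\mathcal V}$ for the orthogonal projections, $P_{\mathcal U}P_{\mathcal V}$ is then invertible on $\mathcal U$, and its inverse has norm at most $2$.

We can therefore add to $P_{\mathcal V}\beta$ a vector of $\mathcal V$, of norm at most $2\|\beta-P_{\mathcal V}\beta\|$, to obtain $b\in\mathcal V$ with $b-\beta\perp\mathcal U$. By (4), $\|b-\beta\|\lesssim\bar\epsilon/\sqrt\lambda$. On $\mathcal U^\perp$ the eigenvalues of $A$ are $\lesssim1+\lambda\chi^2$. Thus
$$\delta:=\|b-\beta\|_*\lesssim\bar\epsilon(\lambda^{-1/2}+\chi).$$

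*Estimation.* Write $b=Vb_0$ and $\hat b_0=(Q^{-1}+Q^{-2})s$. Since $(Q^{-1}+Q^{-2})S=I-Q^{-2}$,
$$Q^{1/2}(\hat b_0-b_0)=(I+Q^{-1})Q^{-1/2}(s-Sb_0)-Q^{-3/2}b_0.$$
By Lemma A-1(b), $z'Qz\asymp\|Vz\|_*^2$ for all $z$, w.p.a.1. Consequently, $\|Q^{-1/2}V'x\|\lesssim\|x\|$ and $\|Q^{-1/2}V'\Sigma x\|\lesssim\|x\|_*$ for all $x$. Now
$$s-Sb_0=V'\big[(\hat\sigma_{K+1}-\sigma)+(\sigma-\Sigma\beta)+\Sigma(\beta-b)-(\hat\Sigma_{K+1}-\Sigma)b\big],$$
so $\|Q^{-1/2}(s-Sb_0)\|=O_p(T^{-1/2}+\|\sigma-\Sigma\beta\|+\delta)$.

For the remaining term, write $\beta=A\beta_2$ with $\beta_2\in\mathcal E$ and $\|\beta_2\|\lesssim\lambda^{-3/2}$. Put $w=V'\beta_2$. Then
$$b_0-Sw=V'\big[(b-\beta)+(A-\Sigma)\beta_2+\Sigma(\beta_2-Vw)-(\hat\Sigma_{K+1}-\Sigma)Vw\big].$$
Since $\|Q^{-3/2}Sw\|\le\|w\|$, this gives $\|Q^{-3/2}b_0\|=O_p(\delta+\lambda^{-3/2}+\bar\epsilon/\lambda+T^{-1/2})$. Altogether,
$$\|V\hat b_0-\beta\|_*=O_p\big(T^{-1/2}+\bar\epsilon(\lambda^{-1/2}+\chi)+\|\sigma-\Sigma\beta\|\big).$$
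The last term is zero under (R) and $O(\lambda^{-1/2})$ under (D).

*The forecast.* The difference $\hat y_{T+h}-\alpha-(X_T-\mu_X)'\beta$ equals
$$(\bar y-\alpha)-(\bar X-\mu_X)'V\hat b_0+(X_T-\mu_X)'(V\hat b_0-\beta).$$
The first two terms are $O_p(T^{-1/2})$, by Lemma A-1(b) applied to a basis of $\mathcal V$. The third is $O_p(\|V\hat b_0-\beta\|_*)$, by Lemma A-1(c). Under (D), add $u_T'\beta=O_p(\lambda^{-1/2})$. ∎

**Proof of Proposition 1:** Only Lemma A-1 needs to be reconsidered. Let $n\asymp T/m$ be the number of blocks. No two used blocks are adjacent. Given the labels, the coupling lemma of Berbee (1979) replaces the used blocks and $X_T$ by independent copies, except on an event of probability $O(n\exp(-m^{\gamma_2}/C))=o(1)$. The moment bounds in Lemma A-1 then apply to the block averages, with $n$ in place of $T$.

By Assumption 2-3(a), each block covariance lies between $0$ and $C(\Omega+I)$. The indicators of membership in fold $j$ have a common positive mean. They are independent along the odd blocks and along the even blocks. Bernstein's inequality therefore gives Assumption 2-3(c) w.p.a.1, with $\sqrt{\ell/n}$ in place of $T^{-1/2}$. The blocks omitted at the ends contribute $O(1/n)$. So Lemma A-1 holds with both rates equal to $\sqrt{\ell/n}$. ∎

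# Appendix B: Proof of the Lower Bound

We build a factor model in which many predictors have small loadings of unknown sign. We then choose the idiosyncratic covariance so that it makes $\Sigma$ sparse without revealing those signs. The next lemma supplies the random entries.

**Lemma B-1:** Let $0<x\le\varsigma/2$ and $p\ge1$. There is a random variable $\zeta\in[-\varsigma,\varsigma]$ whose odd moments of order at most $p$ vanish, with $P(\zeta\ne-x)\le2px/\varsigma$ and $\mathbb E\zeta^2\le3px\varsigma$.

**Proof:** Let $f$ be an odd polynomial of degree at most $p$. Bernstein's inequality for derivatives gives $|f(x)|\le(2px/\varsigma)\sup_{[-\varsigma,\varsigma]}|f|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $w$ on $[-\varsigma,\varsigma]$, of total variation at most $2px/\varsigma$, with $\int f\,dw=f(x)$ for all such $f$. Reflecting its negative part about zero makes $w$ positive without changing these integrals. Add a unit mass at $-x$ and normalize. ∎

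**Proof of Theorem 3:** Steps 1 to 7 treat the case $\epsilon\ge\ell/\lambda$. Let $\vartheta$ be a small constant, to be fixed in Step 7.

*Step 1: Choice of scales.* Put $\delta=\min\{1,\epsilon\}$, so that $\delta\ge\max\{\tau,\ell/\lambda\}$. By (1), at least one of the following holds.

- Case I: $\kappa\ge2$ and $\delta^2\le2\Psi_{\kappa-1}$. Set $j=\kappa-1$.
- Case II: $\delta^2\le2r_2^2$ and $\delta^2\le\Psi_\kappa$. Set $j=\kappa$.

Put $\bar H=\min\{H_j,\delta/\tau\}$ and $\bar H_k=\min\{H_k,\bar H\}$. We claim that
$$\delta^2\lesssim\ell\,\Psi(\bar H).\tag{7}$$
This is clear if $\bar H=H_j$, so suppose that $\bar H=\delta/\tau$. If $g>1/\ell$, then $\rho\ge\delta/\ell$ and $\Psi(\bar H)\ge\rho\delta\ge\delta^2/\ell$. If $g\le1/\ell$, then every $H_k$ is at most $H_*$. Hence $\bar c\ge\bar H^{2-2q}$ and $\Psi(\bar H)\ge\delta^{2-q}\ge\delta^2$.

*Step 2: The common component.* Take disjoint sets of predictors $\mathcal S_0,\dots,\mathcal S_\kappa$, which we call layers. Their sizes $n_k$ are the largest powers of two with
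$$n_0\le\frac{\lambda\delta^2}{(\kappa+1)\tau^2},\qquad n_k\le\frac{\lambda\bar H_k^2}{\kappa+1}\quad(k\ge1).$$
Then $n_1\le\dots\le n_\kappa\le n_0\le N/(\kappa+1)$. Let $f_k$ be the indicator of $\mathcal S_k$ divided by $\sqrt{n_k}$. Let $\omega$ be a vector of signs on $\mathcal S_0$, equal to zero elsewhere.

Let $J$ be the $\kappa\times\kappa$ tridiagonal matrix with $3$ on the diagonal and $-1$ beside it. Its eigenvalues are distinct and positive, its eigenvectors have nonzero first entries, and $J^{-1}$ has positive entries. Put $v=\iota_\kappa$ in Case I and $v=J^{-1}\iota_\kappa$ in Case II. Define
$$\mu_0=\frac\vartheta{\sqrt{\lambda T}},\qquad U=(f_1,\dots,f_\kappa)+\mu_0\omega v',\qquad A=\lambda UJU',\qquad\sigma=\sqrt\lambda U\iota_1.$$
Here $n_0\mu_0^2\asymp\vartheta^2\delta^2/\ell\to0$. The matrix $U'U=I+n_0\mu_0^2vv'$ does not depend on $\omega$ and tends to $I$.

The coefficient vectors for the two models will be
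$$\beta_D=A^+\sigma=\lambda^{-1/2}U(JU'U)^{-1}\iota_1,\qquad\beta_R=(A+2I)^{-1}\sigma=\lambda^{-1/2}U(JU'U+2I/\lambda)^{-1}\iota_1.$$
Both have the form $\lambda^{-1/2}Ub$, where $b$ does not depend on $\omega$ and tends to $J^{-1}\iota_1$. So both satisfy the envelope conditions of Assumption 2-1. On $\mathcal S_0$, each is $\omega$ times a positive number of order $\mu_0/\sqrt\lambda$. On $\mathcal S_k$, $k\ge1$, the entries of $\bar\beta=\sqrt\lambda\beta_R$ are of order $n_k^{-1/2}$.

The layer $\mathcal S_1$ contributes $\lesssim\lambda\bar H_1^{2-q}\le a$ to $\|\sigma\|_q^q$. The layer $\mathcal S_0$ contributes nothing in Case I, and $\lesssim n_0\tau^q\lesssim a$ in Case II.

*Step 3: The blocks of $A$.* Up to transposition, the nonzero blocks of $A$ are of two types.

- Type 0 blocks are $(k,l)$ with $k\ge1$ and $l\in\{k,k+1\}$. They do not depend on $\omega$.
- Type 1 blocks are $(0,0)$, and $(k,0)$ with $(Jv)_k\ne0$. These layers $k$ have $\bar H_k=\bar H$ and size $n_\kappa$.

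Assign to the two types the levels $\theta_0=c^{-1/(2-q)}$ and $\theta_1=\min\{\tau,\theta_0\}$. Then $c\theta_0^{1-q}=g\lambda$ and $c\theta_1^{1-q}=\rho\lambda$. Put $\nu_e^2=c\theta_e^{2-q}$ for $e=0,1$, so that $\theta_e\le\nu_e\le1$. We omit the subscript when the type is clear.

The entries of a block have a common magnitude $x$. Let $m\ge m_-$ be its side lengths. We claim that
$$\min\{mx^q,\ mx\theta^{q-1}\}\lesssim\ell c.\tag{8}$$

For type 0, the two quantities are of order $c\bar H_l^{2-q}/(\bar c\bar H_k^q)$ and $c\bar H_l/(g\bar H_k)$. Also
$$\bar H_l\le\max\{\bar H_k,\ g\bar H_k,\ (\bar c\bar H_k^q)^{1/(2-q)}\}.$$
If the third term is the largest, which is always so when $g\le1/\ell$, then the first quantity is $\lesssim c$. Otherwise $\bar H_l\le\ell g\bar H_k$, and the second is $\lesssim\ell c$.

For type 1, $m=n_0$ and $x\lesssim\tau/\bar H$. The two quantities are then $\lesssim c\delta^2/(\bar c\tau^{2-q}\bar H^q)$ and $\lesssim c\delta^2/(\rho\tau\bar H)$. So (8) follows from (7).

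If $x\le\theta$, then (8) gives $mx\lesssim\ell\nu^2/\theta$. If $x>\theta$, it gives $m\lesssim\ell\nu^2/\theta^2$. Moreover, every off-diagonal block has $x\sqrt{mm_-}\gtrsim1$, because $\lambda\delta\ge\ell$. For such a block $\sqrt{m/m_-}\lesssim mx$. In all cases, therefore,
$$m/m_-\lesssim\ell^2\nu^2/\theta^2.\tag{9}$$

*Step 4: Sparsification.* Put $\varsigma=\theta\ell^{-5}$ and $p=\lceil6\ell\rceil$. Leave unchanged the blocks with $x>\varsigma/2$. By (8), their rows have $\|\cdot\|_q^q\lesssim\ell^6c$.

In each remaining block, draw an independent $\zeta_{ii'}$ from Lemma B-1 for every unordered pair $i\ne i'$. Put $Z_{ii'}=Z_{i'i}=\operatorname{sgn}(A_{ii'})\zeta_{ii'}$. Collect these entries, by type, in matrices $Z^0$ and $Z^1$. In such a block,
$$m\,\mathbb E\zeta^2\lesssim\ell mx\varsigma\lesssim\nu^2\ell^{-3}.$$
Bernstein's inequality gives, with probability at least $1-N^{-8}$,
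$$\|Z^e\|\lesssim\frac{\nu_e}\ell,\qquad|(Z^e\bar\beta)_i|\lesssim\frac{\nu_e}{\ell\sqrt{n_k}}\quad(i\in\mathcal S_k,\ 0\le k\le\kappa).\tag{10}$$
For the second bound, the variance is $\lesssim\nu^2\ell^{-3}/n_k$. A summand from layer $l$ is $\lesssim\varsigma/\sqrt{n_l}$, which is $\lesssim\nu\ell^{-4}/\sqrt{n_k}$ by (9).

An entry $A_{ii'}+Z_{ii'}$ is zero unless $\zeta_{ii'}\ne-x$. With probability at least $1-N^{-8}$, every row of every sparsified block thus has $\lesssim\ell+\ell mx/\varsigma$ nonzero entries, each of magnitude at most $2\varsigma$. By (8), every row of $A+Z^0+Z^1$ then has $\|\cdot\|_q^q\lesssim\ell^7c$.

*Step 5: Restoring the regression equation.* Model (R) requires $\Sigma\beta_R=\sigma$, so we must cancel $Z^0\bar\beta$ and $Z^1\bar\beta$. Let $\Delta^0$ be diagonal, with entries $(Z^0\bar\beta)_i/\bar\beta_i$ on $\mathcal S_1\cup\dots\cup\mathcal S_\kappa$ and zero elsewhere. It does not depend on $\omega$. By (10), $\|\Delta^0\|\lesssim1/\ell$.

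Let $G$ be the largest power of two not exceeding $\min\{n_\kappa,\lambda/\nu_1^2\}$. Split each layer that occurs in a type 1 block into $G$ equal parts. Form $G$ groups, each containing one part of each such layer. Within a group, let $b$ and $r$ be the restrictions of $\bar\beta$ and $Z^1\bar\beta$. Then $\|b\|^2\asymp1/G$ and, by (10), $\|r\|\lesssim\nu_1/(\ell\sqrt G)$. Let $\Delta^1$ be block diagonal, with the symmetric update of Powell (1970) in each group:
$$\Delta(r,b)=\frac{rb'+br'}{\|b\|^2}-\frac{(r'b)\,bb'}{\|b\|^4}.$$
This satisfies $\Delta(r,b)b=r$ and $\|\Delta(r,b)\|_F\le3\|r\|/\|b\|\lesssim\nu_1/\ell$.

By (9) and $n_0\le\lambda/\theta_1^2$, a group has $\lesssim\ell^2\nu_1^2/\theta_1^2$ members. By Hölder's inequality, each row of $\Delta^1$ therefore has
$$\|\cdot\|_q^q\lesssim(\ell^2\nu_1^2/\theta_1^2)^{1-q/2}\nu_1^q\le\ell^2c.$$

Now define
$$\Sigma_u=2I+Z^0+Z^1-\Delta^0-\Delta^1,\qquad\Gamma=\begin{pmatrix}\sqrt\lambda UJ^{1/2}\\ \iota_1'J^{-1/2}\end{pmatrix},\qquad\Omega=\Gamma\Gamma'+\operatorname{diag}(\Sigma_u,1).$$
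The blocks of $\Omega$ are $\Sigma=A+\Sigma_u$ and $\sigma$. Under (10), $I\preceq\Sigma_u\preceq3I$ and $\Sigma\beta_R=(A+2I)\beta_R=\sigma$. On the events of Step 4, the law $N(0,\Omega)$ is therefore generated both by a member of $\mathcal P_R$ with coefficient $\beta_R$ and by a member of $\mathcal P_D$ with coefficient $\beta_D$.

*Step 6: The sparsification does not reveal $\omega$.* Let $M_\omega$ be the law of the $T$ observations, averaged over $(Z^0,Z^1)$. Use an arbitrary fixed law when $\Omega$ is not positive definite. Let $\tilde M_\omega$ be defined in the same way, but with $Z^1_{ii'}=\zeta_{ii'}$. We show that their total variation distance tends to zero, uniformly in $\omega$.

Change the entries of $Z^1$ from one law to the other, one at a time. Condition on all entries except the current one, and call its value $z$. The bounds (10) hold at $z=0$ with probability at least $1-N^{-8}$, since they use only independence, centering, and the variance and range bounds. On this event,
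$$\Omega(z)=\Omega(0)+z\Xi,\qquad\Omega(0)\succeq I,\qquad\|\Xi\|_F\lesssim1+\sqrt{G/n_\kappa}\lesssim1.$$
Let $\mathcal L_z$ be the likelihood ratio of the sample under $\Omega(z)$ against $\Omega(0)$. Put $\tilde\Xi=\Omega(0)^{-1/2}\Xi\,\Omega(0)^{-1/2}$. Diagonalizing $\tilde\Xi$ and integrating gives
$$\mathbb E_0\mathcal L_z\mathcal L_{\tilde z}=\det(I-z\tilde z\,\tilde\Xi^2)^{-T/2}=\sum_{k\ge0}a_k(z\tilde z)^k,\qquad a_k\ge0.$$
The two laws of $z$ are supported on $[-\varsigma,\varsigma]$ and have the same moments up to order $p$. The squared $L^2$ distance between the two averaged likelihood ratios is thus at most
$$4\sum_{k>p}a_k\varsigma^{2k}\le4^{1-p}\det(I-4\varsigma^2\tilde\Xi^2)^{-T/2}\le4^{1-p}\exp(CT\varsigma^2).$$
Since $T\varsigma^2\le\ell^{-9}$, each change costs $O(N^{-4})$ in total variation. There are at most $N^2$ changes.

*Step 7: Testing the signs.* Under $\tilde M_\omega$, the law of $(Z^0,Z^1)$ does not depend on $\omega$. Fix these matrices, and let $\omega$ and $\omega^\dagger$ differ in one sign. With probability tending to one, (10) holds for both.

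The change of sign moves $\Gamma$ by $\lesssim\sqrt\lambda\mu_0$ in Frobenius norm. It moves $\bar\beta$ by $\lesssim\mu_0$ and $Z^1\bar\beta$ by $\lesssim\nu_1\mu_0$. The map $\Delta(r,b)$ is linear in $r$, with norm $\lesssim\sqrt G$. A change of $b$ that preserves its norm moves $\Delta(r,b)$ by at most $C\|r\|/\|b\|^2$ times the size of the change. So $\Delta^1$ moves by $\lesssim\nu_1\sqrt G\mu_0\le\sqrt\lambda\mu_0$ in Frobenius norm. Since $\Omega\succeq I$ and $\|\Omega^{-1/2}\Gamma\|\le1$,
$$\|\Omega^{-1/2}(\Omega^\dagger-\Omega)\Omega^{-1/2}\|_F\lesssim\sqrt\lambda\mu_0=\vartheta/\sqrt T.$$
The Kullback–Leibler divergence between the two samples is then $\lesssim\vartheta^2$. Fix $\vartheta$ so that Pinsker's inequality bounds their total variation distance by $1/4$.

Finally, condition the prior in $M_\omega$ on the events of Step 4. This changes $M_\omega$ by $o(1)$ and makes it a mixture of members of $\mathcal P$. By Step 6, neighboring mixtures are at total variation distance at most $1/2$.

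Draw $\omega$ uniformly, and estimate it by the signs of $\hat b$ on $\mathcal S_0$. Each sign is wrong with probability at least $1/4$. So at least $n_0/8$ signs are wrong with probability at least $1/7$. On that event,
$$\|\hat b-\beta\|\gtrsim\sqrt{n_0}\,\mu_0/\sqrt\lambda\asymp\vartheta\delta/\sqrt{\ell\lambda}.$$
This proves both parts when $\epsilon\ge\ell/\lambda$.

*Step 8: The case $\epsilon<\ell/\lambda$.* It suffices to prove a lower bound of order $\lambda^{-3/2}$. Use the construction of Step 2 with $\mathcal S_0$ empty, $n_k=\lfloor\lambda/(\kappa+1)\rfloor$, and $\Sigma_u=2I$. Its sparsity levels are $\lesssim\lambda$.

Under (D), replace $(A,\Sigma_u,\beta)$ by
$$\big((1-1/\lambda)A,\ \ 2I+A/\lambda,\ \ \beta/(1-1/\lambda)\big),$$
and adjust the variance of $\varepsilon$ to keep that of $y$ fixed. The law of the data is unchanged, while $\beta$ moves by an amount of order $\lambda^{-3/2}$.

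Under (R), keep $\Sigma$ and replace $\beta$ by $\beta^\dagger=\beta+\vartheta\lambda^{-3/2}\iota_i$, where predictor $i$ lies in no layer. This adds one nonzero entry to $\sigma$. Let $O$ be a rotation with $\|O-I\|\lesssim\vartheta/\lambda$ that carries the direction of $\beta$ to that of $\beta^\dagger$. For small $\vartheta$, Assumption 2-1 holds with $A^\dagger=OAO'$ and $\Sigma_u^\dagger=\Sigma-A^\dagger\succeq I$. The Kullback–Leibler divergence between the two samples is $\lesssim\vartheta^2T/\lambda^3\le\vartheta^2$.

In both models, the two-point testing bound completes the proof. ∎
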